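\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}^*}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lab}{\textsc{Label}}
\newcommand{\Off}{\textsc{Offer}}

\title{Query K-means Clustering with Arbitrary Outliers\\ and No Balance Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-means clustering with same-cluster queries when the data contain up to $z$ outliers in arbitrary positions. Let every cluster have at least $s$ points, and let $\rho=z/s$. We show that $O\big((\frac{(K+\rho)K}{\epsilon}+(K+\rho)^2\log 2K)\log\frac1\delta\big)$ queries, and time linear in the size of the dataset, give a $(1+\epsilon)$-approximation of the optimal potential of the inliers with probability $1-\delta$. The bounds of Chien, Pan and Milenkovic contain the term $\frac{\alpha K^3}{\epsilon\delta}$, where the cluster imbalance $\alpha$ can grow linearly with the number of points. Our bound does not depend on $\alpha$. We also prove unconditional lower bounds. For fixed $K$, and $\rho$ above a constant, the dependence on $\rho$, $\epsilon$ and $\delta$ is jointly optimal. For the centroid guarantee that our algorithm provides, and constant $\delta$, the bound is optimal in $K$ as well, up to a factor $\log K$ in its second term. Finally, we treat persistently noisy answers. For fixed imbalance and outlier fraction, we lower the number of queries of a polynomial-time algorithm from $\tilde O(K^4/\epsilon)$ to $\tilde O(K^2/\epsilon+K^3)$.
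\end{abstract}

\section{Introduction}
The $K$-means problem asks for $K$ centers that minimize the sum of squared distances from the data to the nearest center. It is NP-hard to approximate within some constant factor~\cite{awasthi}. Ashtiani et al.~\cite{ashtiani} proposed to give the algorithm an oracle that tells whether two points share an optimal cluster, and recovered the clusters exactly under a margin condition. Ailon et al.~\cite{ailon} obtained a $(1+\epsilon)$-approximation without a margin from $O(K^9/\epsilon^4)$ noiseless or $O(K^{15}/\epsilon^8)$ noisy queries. Gamlath et al.~\cite{gamlath} added a guarantee on the fraction of misclassified points. Li et al.~\cite{li} estimated the centroids of the significant clusters of an arbitrary partition with $\tilde O(K^3/\epsilon^4)$ queries. In all these works every point belongs to a cluster.

Chien, Pan and Milenkovic~\cite{chien} introduced outliers, which belong to no cluster and do not count towards the potential. Their algorithms sample uniformly, and so depend on the imbalance $\alpha$, the ratio of the average to the smallest cluster size. Without outliers they use $O(\frac{\alpha K^3}{\epsilon\delta})$ queries in expectation~\cite[Theorem 1.1]{chien}. With an outlier fraction $p_o$, the bound in their Supplement is
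\begin{equation}\label{eq:old}
O\Big(\frac{(\alpha K^2+\rho)K}{\epsilon\delta}+\rho^2\log^2 2K\Big),\qquad \rho=\frac{\alpha Kp_o}{1-p_o}.
\end{equation}
Here $\rho$ equals the number of outliers divided by the smallest cluster size. For answers that are also wrong with probability $p_e$, they state the bound $\tilde O\big(\frac{\alpha K^4}{\epsilon\delta(1-p_o)(1-2p_e)^8}\big)$, under a separation condition on the outliers~\cite[Theorem 1.2]{chien}.

The known methods thus handle either small clusters or outliers. The two are hard to handle together, because the distant points that importance sampling favors may be either.

\subsection{Our Contributions}
We show that the imbalance does not affect the query complexity, even when the outliers are placed adversarially, and that the ratio $\rho$ does. Our algorithms receive an upper bound $z$ on the number of outliers and a lower bound $s$ on the cluster sizes. Throughout,
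\[
\rho=z/s,\qquad N=K+\rho .
\]
Let the optimal clusters of the inliers have sizes $n_i$, centroids $c_i^*$ and total potential $\phi^*$. We control the \emph{centroid error}
\[
\Psi(\bC)=\sum_{i=1}^K n_i\dist(c_i^*,\bC)^2 .
\]
If $\Psi(\bC)\le\epsilon\phi^*$, then $\bC$ is a $(1+\epsilon)$-approximation for the inliers (see Section~\ref{sec:back}).

\begin{theorem}[Noiseless queries and arbitrary outliers]\label{thm:main}
Let $\epsilon\in(0,1)$ and $\delta\in(0,\frac12)$, and suppose that $s\ge2$ or $z=0$. There is an algorithm that, given $n$ points in $\mathbb R^d$, always makes at most
\[
Q=O\Big(\Big(\frac{NK}{\epsilon}+N^2\log 2K\Big)\log\frac1\delta\Big)
\]
queries, and with probability at least $1-\delta$ outputs $K$ centers $\bC$ with $\Psi(\bC)\le\epsilon\phi^*$. Its expected running time is $O(ndK\log\frac1\delta+dK^2\log^2\frac1\delta+Q)$.
\end{theorem}

\begin{theorem}[Noisy queries and arbitrary outliers]\label{thm:noisy}
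Suppose that answers are wrong with a known probability $p_e<\frac12$. Put $\beta=1-2p_e$, $\kappa=\min\{\alpha,1/\epsilon\}$ and $\Lambda=\log\frac{2N}{\epsilon\delta\beta}$, and let $\tilde O$ hide powers of $\Lambda$. For an absolute constant $C$, one can achieve $\Psi(\bC)\le\epsilon\phi^*$ with probability at least $1-\delta$ as follows.
\begin{enumerate}
\item[(a)] If $s\ge CN\Lambda/\beta^4$: in polynomial time, with $\tilde O\big(\frac{NK}{\epsilon\beta^2}+\frac{N^2(\kappa K+\rho)}{\beta^6}\big)$ queries.
\item[(b)] If $s\ge C\Lambda/\beta^2$: in time $\mathrm{poly}(n,d)\,e^{O(\Lambda^2/\beta^2)}$, with $\tilde O\big(\frac{NK}{\epsilon\beta^2}+\frac{N(\kappa K+\rho)}{\beta^4}\big)$ queries.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $K\ge1$ and $\rho\ge0$ be integers and let $\epsilon,\delta\le1/C$. Consider a randomized algorithm, of unlimited running time, that makes at most $Q$ noiseless queries on all inputs with $K$ clusters and $z=\rho s$.
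\begin{enumerate}
\item[(a)] If $\rho\ge C$ and it finds a $(1+\epsilon)$-approximation with probability $1-\delta$, then $Q=\Omega\big((\frac\rho\epsilon+\rho^2)\log\frac1\delta\big)$. This holds even if $d=1$, the optimum is unique and $\alpha\le3$.
\item[(b)] If $N\ge C$ and it achieves $\Psi(\bC)\le\epsilon\phi^*$ with probability $2/3$, then $Q=\Omega(NK/\epsilon)$, even if $\alpha=1$.
\end{enumerate}
\end{theorem}

For example, let $\delta$ be constant, and let the number of outliers and the smallest cluster size both be $\sqrt n$. Then \eqref{eq:old} is of order $\sqrt n\,K^2/\epsilon$, while Theorem~\ref{thm:main} gives $O(K^2/\epsilon+K^2\log 2K)$. The latter bound holds whenever $z=O(Ks)$, and in particular for all the outlier-free instances of~\cite[Theorem 1.1]{chien}. For fixed $\alpha$ and $p_o$, Theorem~\ref{thm:noisy}(a) replaces $\tilde O(\frac{K^4}{\epsilon\delta\beta^8})$ by $\tilde O(\frac{K^2}{\epsilon\beta^2}+\frac{K^3}{\beta^6})$. In that regime its condition on $s$ is, up to the logarithm, the one needed in~\cite{chien} for the sample to fit in the dataset.

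By Theorem~\ref{thm:lower}(a), for fixed $K$ and $\rho\ge C$ the worst-case query complexity of $(1+\epsilon)$-approximation is $\Theta((\rho/\epsilon+\rho^2)\log\frac1\delta)$. For fixed $\epsilon,\delta$ and $\rho\ge\max\{K,C\}$ it is $\rho^2$ up to a factor $O(\log 2K)$. For the centroid guarantee, the two parts together give $\Omega(NK/\epsilon+N^2)$. At constant $\delta$ this matches Theorem~\ref{thm:main} up to the logarithm in its second term. The instances in part (b) have many optimal partitions, and we do not prove the product $NK/\epsilon$ necessary for approximating the potential alone.

Our algorithm samples by importance around a rough solution, and caps every weight at $1/s$ so that the outliers have total weight at most $\rho$. Three difficulties arise. First, outliers can form a dense region that lowers the weights of a small cluster inside it. We certify dense regions with the oracle, at an amortized cost. Second, the weights need not bound the distances to the optimal centers, and some clusters are hardly sampled. We show that a point of small weight forces its cluster to be nearly redundant, and combine this with a centroid lemma that allows arbitrarily sparse samples. Third, the potential of the inliers cannot be evaluated, so one cannot simply keep the best of several runs. We let independent runs evaluate each other.

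Several ingredients come from earlier work. The rough solution uses adaptive sampling~\cite{aggarwal} with truncated distances~\cite{bhaskara,grunau}. The weights are capped forms of the usual sensitivity bounds~\cite{langberg,feldman}, and sampling once from a rough solution to estimate all centroids appears in~\cite{bhattacharya}. Without outliers one could also label a coreset~\cite{cohenaddad} with $\tilde O(K^2/\epsilon^4)$ queries, but building a coreset of the inliers in this way requires knowing them. Exchanging one center is the basic argument of local search~\cite{kanungo}. Seeding a cluster by a matching pair is from~\cite{chien}. Pools of unassigned points and majority votes are from Mazumdar and Saha~\cite{mazumdar}. The powers $\rho^2$ and $\rho^3$, and the subsampling behind them, have counterparts for planted subgraphs~\cite{racz,mardia,huleihel}.

\section{Background and Problem Formulation}\label{sec:back}
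The input is a family $\X$ of $n$ points in $\mathbb R^d$, where distinct points may share a location. For $\mathcal A\subseteq\X$ and a finite nonempty $\bC\subset\mathbb R^d$, let $\phi(\mathcal A;\bC)=\sum_{x\in\mathcal A}\dist(x,\bC)^2$.

\begin{definition}[Instances]
The family $\X$ is the disjoint union of unknown sets $\X_t$ of inliers and $\X_o$ of outliers, with $|\X_o|\le z$. The inliers are partitioned into clusters $\Cl_1,\dots,\Cl_K$ with sizes $n_i\ge s$ and centroids $c_i^*$. This partition is optimal: with $\phi_i=\phi(\Cl_i;\{c_i^*\})$,
\[
\phi^*:=\sum_i\phi_i=\min_{|\bC|\le K}\phi(\X_t;\bC).
\]
We write $\alpha=|\X_t|/(Ks)$, which is the imbalance of~\cite{chien} when $s=\min_in_i$.
\end{definition}

We assume neither uniqueness of the optimum nor separation of the outliers. Our algorithms output centers and do not list the outliers, which may share locations with inliers. If $\X_o$ is an optimal set of $z$ points to discard, our centers are a $(1+\epsilon)$-approximation for $K$-means with exactly $z$ outliers.

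\begin{definition}[Oracles]
A query is a pair of distinct points. The noiseless oracle answers ``same'' if both lie in one cluster, and ``different'' otherwise. The noisy oracle flips the answer of each pair independently with probability $p_e$, and repeats its answer if asked again. As in~\cite[Section 2]{chien}, pairs that contain an outlier are also subject to noise.
\end{definition}

For $x\in\Cl_i$ put $f(x)=\|x-c_i^*\|^2$. By optimality, $c_i^*$ is a nearest optimal centroid to $x$. For every $p\in\mathbb R^d$,
\begin{equation}\label{eq:centroid}
\phi(\Cl_i;\{p\})=\phi_i+n_i\|p-c_i^*\|^2 ,
\end{equation}
and the same identity holds for weighted sets. It gives $\phi(\X_t;\bC)\le\phi^*+\Psi(\bC)$. Below, $C$ denotes sufficiently large absolute constants.

\section{Algorithmic Solutions}
One algorithm serves both oracles. It has an integer parameter $t\ge2$ with $s\ge2t-2$, and $t=2$ in the noiseless case. It keeps a set of \emph{discovered} clusters, initially empty, and uses the oracle only through two operations.
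\begin{itemize}
\item $\Lab(x)$ returns the cluster of $x$ if that cluster is discovered, and ``none'' otherwise.
\item $\Off(x,P)$ is called only when $\Lab(x)$ is ``none''. It adds $x$ to the set $P$, called a pool. If $P$ now holds $t$ points of the cluster of $x$, that cluster becomes discovered.
\end{itemize}
A pool never holds more than $t$ points of one cluster. In this section both operations are taken to be exact. All proofs are in the Supplement.

\begin{lemma}[Rough solution]\label{lem:rough}
Let $n>2z$. In time $O(ndK)$, and without queries, one can find a set $B$ of $O(K)$ points such that, with probability at least $0.99$, the sum of $\dist(x,B)^2$ over all but the $2z$ farthest points of $\X$ is at most $36\phi^*$.
\end{lemma}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: One Run of Query K-means with Outliers}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $\X,K,z,s,t$ and a sampling rate $\lambda\ge C\log 2K$.

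\noindent\textbf{Output:} at most $K$ centers $\hat c_j$ with weights $\hat W_j$.

\smallskip\noindent\textbf{Phase 1: Form cells.} If $n\le2z$, set all points aside and let $F=0$. Otherwise take $B$ from Lemma~\ref{lem:rough} and set aside the $2z$ farthest points. Split the rest into nonempty cells $V_b$ according to the nearest $b\in B$. Put $F=\frac1K\sum_b\phi(V_b;\{b\})$. Let $I_b$ consist of the $\lceil|V_b|/2\rceil$ points of $V_b$ nearest to $b$, and let $r_b=\max_{y\in I_b}\|y-b\|$.

\smallskip\noindent\textbf{Phase 2: Certify cells.} Use one pool for the whole phase, and let $L=\lceil C\log(tN)\rceil$. For each cell with $|I_b|\ge s$, make up to $\lceil t|I_b|/s\rceil$ trials. A trial labels $L$ independent uniform draws from $I_b$. If at least half of them lie in discovered clusters, the cell is \emph{certified} and its trials end. Otherwise the trial fails, and one of the draws labelled ``none'', chosen uniformly, is offered to the pool.

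For $x$ in a certified cell $V_b$, put
\begin{equation}\label{eq:w}
w_x=\min\Big\{\frac1s,\ \frac1{|V_b|}+\frac{\max\{\|x-b\|^2,r_b^2\}}{F}\Big\},
\end{equation}
where $0/0=0$. For all other points put $w_x=1/s$. Call $x$ \emph{capped} if $w_x=1/s$.

\smallskip\noindent\textbf{Phase 3: Discover clusters.} For each round $\ell=0,\dots,\lceil\log_2(100K)\rceil$, open a new pool and put $g_\ell=\max\{1,2^{-\ell}\lambda\}$. Select each $x$ independently with probability $\min\{1,\,256t/s,\,256t\,g_\ell w_x\}$. Label the selected points one at a time, and offer a point to the pool whenever its label is ``none''.

\smallskip\noindent\textbf{Phase 4: Estimate the centroids.} Put $v_x=1/(\lambda w_x)$ and draw independent $m_x\sim\mathrm{Poisson}(1/v_x)$. Label every $x$ with $m_x>0$ and give it mass $m_xv_x$. In each discovered cluster of total mass less than $s/4$, delete the capped points. For each discovered cluster $j$ with remaining mass $\hat W_j>0$, report $\hat W_j$ and the center $\hat c_j$ of that mass.

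\smallskip\noindent\textbf{Budget.} Abort if a pool exceeds $CtN$ points or the number of calls to $\Lab$ exceeds
\begin{equation}\label{eq:H}
H=C\Big(N\lambda+tNL+t\min\Big\{N\lambda,\frac ns\log2K\Big\}\Big).
\end{equation}
A run that aborts or has nothing to report returns the origin with weight $0$.
\smallskip\hrule\medskip

The term $1/|V_b|$ in \eqref{eq:w} is appropriate only if the cell has many inliers. Phase 2 ensures this while leaving few points in uncertified cells.

\begin{lemma}[Certification]\label{lem:cert}
With probability at least $0.98$, Phase 2 (run without the budget) makes $O(tN)$ trials, the weights satisfy $\sum_xw_x=O(N)$, and for every certified cell at least $|V_b|/8$ points of $I_b$ lie in discovered clusters.
\end{lemma}

Uniform sampling inside $\Cl_i$ would correspond to weights $1/n_i$. Call $x\in\Cl_i$ \emph{thin} if $n_iw_x\le1/32$. Since $n_i\ge s$, a thin point is uncapped, and hence lies in a certified cell. The next lemma draws on the optimality of the partition.

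\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Assume the conclusion of Lemma~\ref{lem:cert}, and let $x\in\Cl_i\cap V_b$ be thin. Then:
\begin{enumerate}
\item[(a)] $f(x)\le36Fw_x$, and $\|c_i^*-c_j^*\|^2\le256Fw_x$ for every cluster $\Cl_j$ that meets $I_b$;
\item[(b)] $\|\sum_{y\in\Cl_i}\theta_y(y-c_i^*)\|^2\le1024\,n_iw_xF\sum_y\theta_y$ for all choices of $\theta_y\in[0,1]$;
\item[(c)] every uncapped inlier $y$ satisfies $f(y)\le121Fw_y$.
\end{enumerate}
\end{lemma}

The following lemma takes the place of the centroid lemma of Inaba et al.~\cite{inaba}, which is used in~\cite{ailon,chien}. It needs no lower bound on the sample size.

\begin{lemma}[Poisson Centroid Lemma]\label{lem:ratio}
Let $G\subseteq\Cl_i$, and suppose that $\|\sum_{x\in G}\theta_x(x-c_i^*)\|^2\le\Delta\sum_x\theta_x$ for all $\theta_x\in[0,1]$. Let $W=\sum_{x\in G}m_xv_x$, $Z=\sum_{x\in G}m_xv_x(x-c_i^*)$ and $\tau\ge0$. Let $A$ be an event, determined by $(m_x)_{x\in\X}$, that is preserved when these counts decrease. Then, with $0/0=0$,
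\[
\E\Big[\mathbf 1_A\frac{\|Z\|^2}{W+\tau}\Big]\le\Delta\,P(A)+2\sum_{x\in G}v_xf(x)\,q_x,\qquad q_x=\E\frac1{W+v_x+\tau},
\]
and $\sum_{x\in G}q_x\le1$.
\end{lemma}

Let $\hat\bC$ be the set of reported centers, and put $\hat\Psi(\bD)=\sum_j\hat W_j\dist(\hat c_j,\bD)^2$. One run both finds good centers and estimates the error of any other solution.

\begin{theorem}[Guarantee for Algorithm 1]\label{thm:run}
Fix a finite nonempty $\bD\subset\mathbb R^d$. With probability at least $0.9$,
\[
\Psi(\hat\bC)\le C\frac{\phi^*}\lambda,\qquad
\Psi(\bD)\le C\Big(\hat\Psi(\bD)+\frac{\phi^*}\lambda\Big),\qquad
\hat\Psi(\bD)\le C\Big(\Psi(\bD)+\frac{\phi^*}\lambda\Big).
\]
\end{theorem}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Query K-means with Outliers}
\smallskip\hrule\smallskip
\noindent Let $\lambda=C(1/\epsilon+\log2K)$, and let $R$ be the least odd integer above $C\log\frac1\delta$. Run Algorithm 1 independently $2R$ times. The first $R$ runs give candidate center sets, and the other $R$ runs give functions $\hat\Psi$. Output the candidate on which the median of these functions is smallest, padded to $K$ centers.
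\smallskip\hrule\medskip

\appendix
\section*{Supplement}
\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:rough}}
The argument follows~\cite{aggarwal,bhaskara,grunau}, with a threshold that requires no estimate of $\phi^*$. Start with any one point in $B$. Given $B$, let $\Theta$ be the $(2z+1)$-st largest value of $\dist(x,B)^2$. Give $x$ the score $\min\{\dist(x,B)^2,\Theta\}$, and let $\Phi\ge2z\Theta$ be the total score. Add to $B$ a point drawn in proportion to its score. Do this $6400K$ times, stopping if $\Phi=0$. Each step takes time $O(nd)$. The quantity $\Phi$ never increases, and it bounds the sum in the lemma.

Put $\sigma_i^2=\phi_i/n_i$ and $D_i=\dist(c_i^*,B)$. Call cluster $i$ covered if $D_i^2\le8\sigma_i^2$. Suppose that $\Phi>36\phi^*$. The outliers have score at most $z\Theta\le\Phi/2$. By \eqref{eq:centroid}, the covered clusters have score at most $9\phi^*\le\Phi/4$. So the draw lies in an uncovered cluster with probability at least $1/4$.

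An uncovered cluster has score at most $n_i\min\{\Theta,2D_i^2\}$. At least half of its points satisfy $f(x)\le2\sigma_i^2$. Each of them has score at least $\min\{\Theta,D_i^2/4\}$, so together they carry at least $1/16$ of the cluster's score. Drawing one of them covers the cluster. Thus each step with $\Phi>36\phi^*$ covers a new cluster with probability at least $1/64$. The expected number of such steps is at most $64K$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Let $M$ be the number of failed trials, which equals the number of offers. Fix $x\in I_b$. A trial in this cell draws $x$ an expected $L/|I_b|$ times, and a failed trial chooses among more than $L/2$ draws. Given the past, the trial therefore offers $x$ with probability at most $2/|I_b|$. The cell has at most $2t|I_b|/s$ trials. Hence, from any time on, $x$ is offered at most $4t/s\le4$ times in expectation.

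The outliers thus account for at most $4t\rho$ offers in expectation. At most $tK$ distinct inliers are ever offered, each at most four more times in expectation after its first offer. So $\E M\le4t\rho+5tK$, and $M\le500tN$ with probability at least $0.99$. There are at most $|B|+M$ trials.

If less than a quarter of $I_b$ lies in discovered clusters, a trial certifies the cell with probability at most $e^{-L/8}$, by Hoeffding's inequality. The expected number of such certifications is at most $(|B|+\E M)e^{-L/8}\le0.01$. As $|I_b|\ge|V_b|/2$, this proves the last claim of the lemma.

It remains to sum the weights. The points set aside contribute at most $2\rho$. An uncertified cell has $|I_b|<s$ or at least $t|I_b|/s$ failed trials. These cells therefore contribute at most $2|B|+2M/t$. At least half of $V_b$ is at distance at least $r_b$ from $b$, so $\sum_b|V_b|r_b^2\le2KF$. By \eqref{eq:w}, the certified cells contribute at most $|B|+3K$. \qed

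\subsection{Proof of Lemma~\ref{lem:exchange}}
By \eqref{eq:w}, an uncapped point $y$ of a cell $V_{b'}$ satisfies
\begin{equation}\label{eq:uncapped}
\max\{\|y-b'\|^2,r_{b'}^2\}\le Fw_y,\qquad |V_{b'}|\ge1/w_y .
\end{equation}

(a) Put $r=\sqrt{Fw_x}$ and $D=\|x-c_i^*\|$. All points of $I_b$ are within $2r$ of $x$, and at least $1/(8w_x)\ge4n_i$ of them are inliers. Choose a set $Y\subseteq I_b$ of $3n_i$ inliers outside $\Cl_i$.

Suppose that $D>6r$. Every optimal centroid is at distance at least $D$ from $x$, so $f(y)\ge(D-2r)^2$ for $y\in Y$. Replace $c_i^*$ by $x$ and assign $\Cl_i\cup Y$ to it. By \eqref{eq:centroid}, the potential changes by at most
\[
n_iD^2+3n_i\big(4r^2-(D-2r)^2\big)=n_iD(12r-2D)<0 .
\]
This contradicts optimality, so $D\le6r$. For $y\in I_b\cap\Cl_j$ we now have $\|y-c_j^*\|\le\|y-c_i^*\|\le8r$, and hence $\|c_i^*-c_j^*\|\le16r$.

(b) Take a cluster $j\ne i$ that meets $Y$, and reassign all of $\Cl_i$ to $c_j^*$. Let $c'(u)$ be the center of the inlier $u$ after this change. The new assignment uses $K-1$ centers and costs $\phi^*+\Gamma$, where
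\[
\Gamma=n_i\|c_i^*-c_j^*\|^2\le256\,n_iw_xF\le8F .
\]
Adding one center $p$ cannot bring the cost below $\phi^*$. Hence
\begin{equation}\label{eq:gain}
\sum_{u\in\X_t}\max\{0,\|u-c'(u)\|^2-\|u-p\|^2\}\le\Gamma\qquad\text{for all }p\in\mathbb R^d .
\end{equation}
Let $S=\sum_y\theta_y\le n_i$, which we may assume positive, and take $p=\sum_y\theta_yy/S$. The weighted form of \eqref{eq:centroid}, together with \eqref{eq:gain}, gives $S\|p-c_j^*\|^2\le\Gamma$. So $S\|p-c_i^*\|^2\le2\Gamma+2S\|c_i^*-c_j^*\|^2\le4\Gamma$. Multiplying by $S$ proves (b).

(c) Let $y\in V_{b'}$ be an uncapped inlier, and let $D'$ be the distance from $b'$ to the nearest optimal centroid. Suppose that $D'>2r_{b'}$, and take $p=b'$ in \eqref{eq:gain}. Each inlier of $I_{b'}$ contributes at least $(D'-r_{b'})^2-r_{b'}^2\ge(D'-2r_{b'})^2$, and there are at least $1/(8w_y)$ of them. So $(D'-2r_{b'})^2\le64Fw_y$. In either case \eqref{eq:uncapped} gives $D'\le10\sqrt{Fw_y}$. Thus $\sqrt{f(y)}\le\|y-b'\|+D'\le11\sqrt{Fw_y}$. \qed

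\subsection{Proof of Lemma~\ref{lem:ratio}}
Write $\xi_x=x-c_i^*$. Let $m$ be the vector of counts and $e_x$ the unit vector at $x$. Since $m_x$ is Poisson with mean $1/v_x$, shifting the summation index gives the standard identity
\begin{equation}\label{eq:shift}
\E[m_xv_x\,g(m)]=\E[g(m+e_x)] .
\end{equation}
Put $h_x=\mathbf 1_A(m+e_x)/(W+v_x+\tau)$ and $h=\sum_{x\in G}h_x$. Then $h=0$ outside $A$. By \eqref{eq:shift}, $\E h=\E[\mathbf 1_AW/(W+\tau)]\le P(A)$. The same computation without $A$ gives $\sum_xq_x\le1$.

Let $Y=\mathbf 1_A\|Z\|^2/(W+\tau)$. Its expectation is finite, since $Y\le\sum_xm_xv_xf(x)$. Expand $\|Z\|^2=\sum_xm_xv_x\langle\xi_x,Z\rangle$ and apply \eqref{eq:shift}:
\[
\E Y=\sum_x\E\big[h_x\langle\xi_x,Z+v_x\xi_x\rangle\big]\le\E\Big\langle\sum_xh_x\xi_x,Z\Big\rangle+\sum_xv_xf(x)q_x .
\]
If $W+\tau>0$, the hypothesis with $\theta_x=(W+\tau)h_x$ gives $\|\sum_xh_x\xi_x\|^2\le\Delta h/(W+\tau)$. Otherwise $Z=0$. In both cases the inner product is at most $\sqrt{\Delta hY}\le(\Delta h+Y)/2$. Take expectations and rearrange. \qed

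\subsection{Proof of Theorem~\ref{thm:run}}
We analyze the run without its budget, and check the budget at the end. Condition on an outcome of Phases 1 and 2 that satisfies Lemmas~\ref{lem:rough} and~\ref{lem:cert}. This loses probability at most $0.03$ and gives $KF\le36\phi^*$. We shall use seven further events $E_1,\dots,E_7$, each of which fails with probability at most $0.01$.

Let $\omega_i$ be the $(\lfloor n_i/2\rfloor+1)$-st largest weight in $\Cl_i$. At least $\max\{t,n_i/2\}$ points of $\Cl_i$ have weight at least $\omega_i$, and at least $n_i/2$ have weight at most $\omega_i$. Put $\mu_i=\lambda n_i\omega_i$. Call cluster $i$ \emph{light} if $n_i\omega_i\le1/32$, and \emph{heavy} otherwise. For every cluster, discovered or not, let
\[
W_i=\sum_{x\in\Cl_i}m_xv_x,\qquad Z_i=\sum_{x\in\Cl_i}m_xv_x(x-c_i^*),\qquad A_i=\{W_i<n_i/4\}.
\]
Call cluster $i$ \emph{missed} if it is undiscovered or $A_i$ occurs.

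\paragraph{Step 1: Missed clusters.}
For $G\subseteq\X$ and $\theta\ge0$, the mass $W=\sum_{x\in G}m_xv_x$ satisfies
\[
\log\E e^{-\theta(W-|G|)}=\sum_{x\in G}\frac{e^{-\theta v_x}-1+\theta v_x}{v_x}\le\frac{\theta^2}2\sum_{x\in G}v_x .
\]
If all weights in $G$ are at least $w$, the Chernoff method gives
\begin{equation}\label{eq:tail}
P\{W\le|G|/2\}\le e^{-\lambda w|G|/8}.
\end{equation}
In particular $P(A_i)\le e^{-\mu_i/16}$, which is at most $e^{-\lambda/512}$ for a heavy cluster. Let $E_1$ be the event that $A_i$ occurs for no heavy cluster.

Suppose that a cell $V_b$ contains an uncapped point. The points of $I_b$ have the least weight in the cell, so they are uncapped, have weight at least $1/|V_b|$, and are not deleted in Phase 4. By Lemma~\ref{lem:cert} and \eqref{eq:tail}, those in discovered clusters receive mass at least $|V_b|/16$, except with probability $e^{-\lambda/64}$. Let $E_2$ be the event that this holds for all such cells. As $\lambda\ge C\log2K$, a union bound covers $E_1$ and $E_2$.

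Call round $\ell$ of Phase 3 good for cluster $i$ if $g_\ell n_i\omega_i\ge1/32$. In a good round, each point of $\Cl_i$ of weight at least $\omega_i$ is selected with probability at least $\min\{1,8t/n_i\}$. Either all these points are selected, or the expected number selected is at least $4t$. By Chebyshev's inequality, at least $t$ are selected with probability at least $1/2$, and then the cluster is discovered by the end of the round. Let $E_3$ be the event that every cluster for which all rounds are good is discovered. This includes all heavy clusters.

For any other cluster, let $\ell$ be the first round that is not good. Then $2^{-\ell}\mu_i<1/32$, and the cluster stays undiscovered with probability at most $2^{-\ell}$. So $\mu_i\,P\{i\text{ is undiscovered}\}\le1/32$. Also $\mu_iP(A_i)\le\mu_ie^{-\mu_i/16}\le6$ for all $i$. Markov's inequality gives an event $E_4$ such that, on $E_1\cap E_3\cap E_4$, all missed clusters are light and
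\begin{equation}\label{eq:missed}
F\sum_{i\text{ missed}}n_i\omega_i=O(KF/\lambda)=O(\phi^*/\lambda).
\end{equation}

\paragraph{Step 2: Error of the reported centers.}
Let $\mathrm{Err}=\sum_i\hat W_i\|\hat c_i-c_i^*\|^2$, summed over the reported clusters. Let $W_i'$ and $Z_i'$ be the sums $W_i$ and $Z_i$ restricted to uncapped points. Points are deleted only if $W_i<s/4$, and otherwise $W_i+s\le5W_i$. So the $i$-th term of $\mathrm{Err}$ is at most
\begin{equation}\label{eq:split}
\frac{4\|Z_i\|^2}{n_i}+5\cdot\mathbf 1_{A_i}\frac{\|Z_i\|^2}{W_i+s}+\mathbf 1_{A_i}\frac{\|Z_i'\|^2}{W_i'} .
\end{equation}
We have $\E Z_i=0$, and hence $\E\|Z_i\|^2=\sum_{x\in\Cl_i}v_xf(x)$. A thin point has $v_xf(x)\le36F/\lambda$ by Lemma~\ref{lem:exchange}(a), and every other point has $v_x\le32n_i/\lambda$. The first term of \eqref{eq:split} therefore has expectation $O((F+\phi_i)/\lambda)$.

On $E_1$ the other two terms vanish for heavy clusters. A light cluster has a thin point of weight $\omega_i$. By Lemma~\ref{lem:exchange}(b), Lemma~\ref{lem:ratio} applies to its subsets with $\Delta=1024\mu_iF/\lambda$ and $A=A_i$. Apply it to $\Cl_i$ with $\tau=s$, and to the uncapped part of $\Cl_i$ with $\tau=0$. Uncapped points have $v_xf(x)\le121F/\lambda$ by Lemma~\ref{lem:exchange}(c). Capped points occur only in the first application, where they have $v_x=s/\lambda$ and $q_x\le1/s$. Each application thus gives the bound
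\[
\frac{1024F}{\lambda}\,\mu_ie^{-\mu_i/16}+\frac{242F}{\lambda}+\frac{2\phi_i}{\lambda}=O\Big(\frac{F+\phi_i}\lambda\Big).
\]
Sum over the clusters. Markov's inequality gives an event $E_5$ such that, on $E_1\cap E_5$,
\begin{equation}\label{eq:err}
\mathrm{Err}=O(\phi^*/\lambda).
\end{equation}

\paragraph{Step 3: Reported clusters represent the missed ones.}
Assume $E_1,\dots,E_5$. Let $\bD'$ be any finite nonempty set, possibly depending on the run. Put $d_i=\dist(c_i^*,\bD')^2$ and $T=\sum_j\hat W_jd_j$. A cluster that is not missed has $\hat W_i=W_i\ge n_i/4$. These clusters contribute at most $4T$ to $\Psi(\bD')$.

For a cell with an uncapped point, let $u_b$ be the least $d_j$ over the discovered clusters $j$ that have a point of positive mass in $I_b$. The cells are disjoint, so $E_2$ gives $\sum_b|V_b|u_b\le16T$.

Now let $i$ be missed, and hence light. Each $x\in\Cl_i$ with $w_x\le\omega_i$ is thin. If $x$ lies in the cell $V_{b(x)}$, Lemma~\ref{lem:exchange}(a) gives $d_i\le2u_{b(x)}+512F\omega_i$. Averaging over these points, of which there are at least $n_i/2$, we get
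\[
n_id_i\le4\sum_{x\in\Cl_i:\,w_x\le\omega_i}u_{b(x)}+512Fn_i\omega_i .
\]
Summing and using \eqref{eq:missed} gives $\Psi(\bD')\le68T+O(\phi^*/\lambda)$. Since $T\le2\hat\Psi(\bD')+2\,\mathrm{Err}$, \eqref{eq:err} yields
\[
\Psi(\bD')\le136\,\hat\Psi(\bD')+O(\phi^*/\lambda).
\]
Some cluster is reported: either one is not missed, or there is a thin point and $E_2$ applies. Taking $\bD'=\hat\bC$, for which $\hat\Psi$ vanishes, proves the first claim. Taking $\bD'=\bD$ proves the second.

For the third claim, $\hat\Psi(\bD)\le2\sum_iW_i\dist(c_i^*,\bD)^2+2\,\mathrm{Err}$. The sum has expectation $\Psi(\bD)$, because $\E W_i=n_i$. Let $E_6$ be the event that it is at most $100\Psi(\bD)$.

\paragraph{Step 4: The budget.}
By Lemma~\ref{lem:cert}, Phase 2 makes $O(tNL)$ calls to $\Lab$ and its pool has $O(tN)$ points. We have $\sum_xw_x=O(N)$ and $\sum_\ell g_\ell=O(\lambda)$. So the expected number of calls is $O(t\min\{N\lambda,\frac ns\log2K\})$ in Phase 3 and $O(N\lambda)$ in Phase 4. A pool of Phase 3 holds at most $tK$ inliers. Its number of outliers is a sum of independent indicators with mean at most $256t\rho$, and exceeds $C'tN$ with probability at most $2^{-C'tN}$ for large $C'$. By Markov's inequality and a union bound over the rounds, the event $E_7$ that the budget is respected fails with probability at most $0.01$. The total failure probability is at most $0.1$. \qed

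\subsection{Completing the proof}
We first show that Algorithm 2 is correct, for any admissible $t$. Except with probability $10^{-R}$, some candidate has $\Psi=O(\phi^*/\lambda)$. Fix the candidates. For each of them, each of the last $R$ runs independently satisfies the last two inequalities of Theorem~\ref{thm:run} with probability at least $0.9$. By Hoeffding's inequality, the median satisfies both inequalities for all candidates, except with probability $Re^{-0.32R}$. The smallest median is then $O(\phi^*/\lambda)$. The output therefore has $\Psi=O(\phi^*/\lambda)$, which is at most $\epsilon\phi^*$ by the choice of $\lambda$. The failure probability is at most $\delta$.

With a noiseless oracle and $s\ge2$, take $t=2$. Store one representative of each discovered cluster, so that $\Lab$ costs at most $K$ queries. Implement $\Off$ by comparing a new point with the rest of its pool. There are $O(\log2K)$ pools of $O(N)$ points, so a run makes
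\[
O(KH+N^2\log2K)=O(NK/\epsilon+NK\log2N+N^2\log2K)
\]
queries. The last term absorbs the middle one, because $K\log(N/K)\le N$. The remaining work takes expected time $O(ndK)$ per run, and $O(R^2K^2d)$ for the final selection.

If $z=0$ and $s=1$, duplicate every point. This doubles every potential and preserves optimality. A query between two copies of one point is answered ``same'' without the oracle. So the case $s=2$ applies. \qed

\section{Extensions}
\subsection{Clustering with a Noisy Oracle: Proof of Theorem~\ref{thm:noisy}}
Run Algorithm 2 with failure probability $\delta/2$. It suffices to implement all calls to $\Lab$ and $\Off$ exactly, with probability $1-\delta/2$. Let $a=\lceil C_1\Lambda/\beta^2\rceil$ for a large constant $C_1$. Take $t=16\lceil N/\beta^2\rceil a$ in part (a) and $t=a+1$ in part (b). The hypotheses give $s\ge2t$.

Fix the random choices of Algorithm 2. They determine its execution with exact operations, including every pool, and this execution is independent of the noise. The real execution agrees with it until the first incorrect call. We may therefore treat the arguments of all calls as fixed, and take a union bound. Each bad event below has probability $e^{-\Omega(C_1\Lambda)}$. By the budget, there are $C_1^{O(1)}e^{O(\Lambda)}$ of them, so a large $C_1$ suffices.

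Let $O_{xy}$ be the indicator of the answer ``same''. Its mean is $p_e+\beta$ for a pair in one cluster, and $p_e$ otherwise. Answers are stored and reused.

\paragraph{Labels.}
When a cluster is discovered, store the first $a$ of its points in the pool. To test whether another point belongs to it, take the majority of the answers against these $a$ points. This errs with probability at most $e^{-a\beta^2/2}$. So $\Lab$ costs at most $Ka$ queries. Since $n/s\le\alpha N$, \eqref{eq:H} gives $H=\tilde O(N/\epsilon+tN\kappa)$. The labels cost
\begin{equation}\label{eq:labels}
\tilde O\Big(\frac{NK}{\epsilon\beta^2}+\frac{tN\kappa K}{\beta^2}\Big)
\end{equation}
queries in total. To implement $\Off$, it suffices to list the \emph{full} sets of the pool $P$, meaning its $t$-subsets that lie in one cluster.

\paragraph{Pools in part (b).}
Query all pairs in $P$. Accept a $t$-subset $T$ if each of its points has at least $(p_e+3\beta/4)a$ answers ``same'' within $T$. By Hoeffding's inequality, each of the at most $K$ full sets is rejected with probability at most $te^{-a\beta^2/8}$.

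Let $T$ not be full. If some cluster holds more than half of $T$, let $U$ be the rest of $T$. Otherwise let $U=T$. In both cases $u=|U|\ge1$, and each point of $U$ shares a cluster with at most $a/2$ other points of $T$. Acceptance requires $\sum_{x\in U}\sum_{y\in T\setminus\{x\}}O_{xy}$ to exceed its mean by at least $ua\beta/4$. This is a sum of at most $ua$ independent terms with values in $[0,2]$. So $T$ is accepted with probability at most $e^{-ua\beta^2/32}$.

There are at most $K(|P|+1)^{2u}$ sets $T$ with a given $u$. This is clear if $U=T$. Otherwise the majority cluster has at most $t$ points in $P$, so $T$ omits at most $u$ of them. Since $\log|P|=O(\Lambda+\log C_1)$, summing over $u$ shows that some set that is not full is accepted with probability $e^{-\Omega(C_1\Lambda)}$.

The pools cost $\tilde O(t^2N^2)=\tilde O(N^2/\beta^4)$ queries, and the enumeration takes time $e^{O(\Lambda^2/\beta^2)}$. With \eqref{eq:labels}, this proves (b).

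\paragraph{Pools in part (a).}
Mark each point that enters a pool as a \emph{row}, independently with probability $4a/t\le1/4$, and otherwise as a \emph{column}. Query all pairs of the pool that contain a row. Except with probability $(K+1)e^{-\Omega(a)}$, there are $O(aN)$ rows, and every full set has at least $a$ rows and $t/2$ columns. Abort if there are too many rows.

Join two rows $x,y$ by an edge if
\[
\sum_{u\text{ a column}}(O_{xu}-p_e)(O_{yu}-p_e)\ge\beta^2t/4 .
\]
The terms are independent and lie in $[-1,1]$. The sum has mean $0$ unless $x$ and $y$ share a cluster, and mean at least $\beta^2t/2$ if they lie in one full set. It deviates by $\beta^2t/4$ or more with probability at most $2\exp(-\beta^4t^2/(32|P|))=e^{-\Omega(C_1\Lambda)}$. So every component with at least $a$ rows lies in one cluster, and the rows of each full set form such a component.

For each such component, test all other rows by majority vote against its first $a$ points. These votes use answers between rows, which are independent of the components. We thus obtain exactly the rows of that cluster. Next test all columns against the first $a$ rows of the cluster. This set does not depend on the noise, so the bound for majority votes applies again. We obtain exactly the points of the cluster in $P$, and see whether there are $t$ of them.

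The pools cost $\tilde O(aN\cdot tN)=\tilde O(N^3/\beta^6)$ queries and polynomial time. With \eqref{eq:labels}, this proves (a). \qed

\subsection{Lower Bounds: Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a).}
Let $s$ be even and sufficiently large in terms of $\epsilon$ and $\delta$. On the real line, put $z/2$ points at each of $-1$ and $1$, and put a cluster of $s$ points at each of $20,40,\dots,20(K-1)$. The last cluster $G$ is a random subset of the points at $\pm1$, and the other points there are outliers. The distribution of $G$ depends on a sign $\zeta$.

Suppose that $s\le|G|\le3s$. This partition has potential at most $|G|$. A set of $K$ centers of potential at most $6s$ must have a center within distance $3$ of each of $20,\dots,20(K-1)$, and a center $y\in[-4,4]$. So the partition is the unique optimum. By \eqref{eq:centroid}, in a $(1+\epsilon)$-approximation $y$ lies within $\sqrt\epsilon$ of the centroid of $G$. We read the sign of the output center nearest to $0$ as a guess of $\zeta$. If $G$ violates the size condition, we stop the algorithm after $Q$ queries.

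\emph{The term $\rho/\epsilon$.} Let $p=2/\rho$ and $\eta=4\sqrt\epsilon\le1/2$. Each point at $u\in\{\pm1\}$ joins $G$ independently with probability $p(1+u\zeta\eta)$. With probability at least $1-\delta$, the size condition holds and the centroid of $G$ is within $\eta/2$ of $\zeta\eta$. For either sign, the guess is therefore wrong with probability at most $2\delta$.

Strengthen the oracle so that it reveals whether each queried point lies in $G$. Each new bit has Kullback--Leibler divergence at most $16p\eta^2=512\epsilon/\rho$ between the two signs. By the chain rule, the transcripts have divergence $\mathrm{KL}\le1024Q\epsilon/\rho$. The Bretagnolle--Huber inequality~\cite[Chapter 2]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $Q\ge\frac{\rho}{1024\epsilon}\log\frac1{8\delta}$.

\emph{The term $\rho^2$.} Now each point at $\zeta$ joins $G$ independently with probability $4/\rho$, and no point at $-\zeta$ does. Again the guess is wrong with probability at most $2\delta$. Fix the algorithm's random choices and run it with $G=\emptyset$. It asks at most $Q$ pairs, and its guess is wrong for at least one sign. For that sign, the true execution is the same unless one of these pairs lies in $G$. Decreasing events in a product space are positively correlated~\cite{harris}, so no pair lies in $G$ with probability at least $(1-16/\rho^2)^Q$. Averaging over a uniform sign gives $\frac12(1-16/\rho^2)^Q\le2\delta$. Hence $Q=\Omega(\rho^2\log\frac1\delta)$.

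\paragraph{Part (b).}
Let $s=\lfloor1/(100\epsilon)\rfloor\ge10$ and $n=Ns$, and let $\X$ be the standard basis of $\mathbb R^n$. Choose $K$ disjoint clusters of size $s$ uniformly at random. Any $m$ basis vectors have potential $m-1$ about their centroid. So the partition is optimal, and $\epsilon\phi^*=\epsilon K(s-1)\le K/100$.

If the algorithm succeeds, at least $K/2$ clusters have an output center $c$ with $\|c-c_i^*\|^2\le1/(50s)$. Let $T(c)$ be the set of basis vectors at which the coordinate of $c$ exceeds $1/(2s)$. Each element of $T(c)\triangle\Cl_i$ contributes at least $1/(4s^2)$ to $\|c-c_i^*\|^2$, so $|T(c)\triangle\Cl_i|\le0.08s$.

Extend the algorithm as follows. For every output center with $|T(c)|\le2s$, order $T(c)$ and query its consecutive pairs. This brings the total to at most $Q'=Q+2Ks$ queries. For each of the above clusters, at least $s-0.08s-1\ge s/2$ pairs of its path lie inside the cluster. Call an answer \emph{new} if it is ``same'' and does not follow by transitivity from earlier answers ``same''. With probability at least $2/3$, there are at least $k=\lfloor Ks/4\rfloor$ new answers.

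Fix the algorithm's random choices. The positions of the first $k$ new answers determine the transcript up to that time, and hence a forest with $k$ edges. So at most $\binom{Q'}k$ forests can arise. Each has at most $2k\le n/2$ vertices. Reveal the clusters of these vertices one at a time, parents first. A child lies in the cluster of its parent with conditional probability at most $s/(n/2)=2/N$. Therefore
\[
\frac23\le\binom{Q'}k\Big(\frac2N\Big)^k\le\Big(\frac{2eQ'}{Nk}\Big)^k ,
\]
and $Q'\ge Nk/(3e)$. For $N\ge C$ this gives $Q=\Omega(NKs)=\Omega(NK/\epsilon)$. \qed

\begin{remark}
The bound stated in~\cite[Theorem 1.2]{chien} is nearly linear in $1/(1-p_o)$, whereas ours grow at least quadratically in $\rho$. With queries on distinct points, a nearly linear bound cannot hold in general, even under the separation condition of~\cite{chien} with its parameter $\xi=1/2$. Take $K=1$ and two distant translates of the standard basis of $\mathbb R^m$. Let the cluster be a random pair in a random translate, so that $1/(1-p_o)=m$. Every outlier is at distance at least $\sqrt{3/2}>\sqrt{1/2}+\sqrt{\xi/2}$ from the centroid, as that condition requires. An algorithm with $o(m^2)$ noiseless queries sees only ``different'' with probability $1-o(1)$, and so cannot tell which translate should receive the center.
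\end{remark}

\end{document}
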